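# The modified and relaxed hybrid steepest-descent method without strong monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

H. Xu proved that the modified and relaxed hybrid steepest-descent (MRHSD) method converges strongly to the solution of a variational inequality over the fixed point set of a nonexpansive mapping $T$, provided that the operator $F$ is Lipschitz and strongly monotone. We remove strong monotonicity.

First, under his parameter conditions, the distance to the solution set tends to zero if $F$ is cocoercive and proper on bounded sets and the solution set is nonempty and bounded. This contains his theorem. Second, suppose that the space is finite dimensional, $T$ is a product of proximal mappings such as projections, $F$ is the Lipschitz gradient of a convex function, and both are definable in an o-minimal structure. Then every bounded sequence of iterates converges to a single solution, for every nonincreasing sequence of steps $\lambda_n\to0$ with $\sum\lambda_n=\infty$, provided that the three inner steps agree up to a summable error. Third, for nonincreasing and equal inner steps and relaxation parameters as in Xu's theorem, the method converges on all semialgebraic problems with cocoercive $F$ and nonempty bounded solution set if and only if $\inf\{q:\sum\lambda_n^q<\infty\}$ is $1$ or $\infty$. Without definability, convergence can fail in the plane for every admissible choice of parameters.

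**Keywords:** hybrid steepest-descent method, variational inequalities, cocoercive operator, nonexpansive mapping, o-minimal structure

## 1 Introduction

Let $H$ be a real Hilbert space, let $T:H\to H$ be nonexpansive with $K=\operatorname{Fix}(T)\ne\emptyset$, and let $F:H\to H$. The problem $VI(F,K)$ asks for $x^*\in K$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\forall x\in K.\tag{1}$$

We denote its solution set by $S$. If $F$ is the gradient of a convex function $f$, then $S$ is the set of minimizers of $f$ on $K$.

Yamada's hybrid steepest-descent method [1] solves (1) using $T$ instead of the projection $P_K$. Xu and Kim [2] weakened its step-size conditions. Three-step relaxed versions followed in [3,4], and the MRHSD method was introduced in [5]. H. Xu [6] proved its strong convergence when the steps merely tend to zero and have divergent sum. Quantitative versions of Yamada's theorem and of related results appear in [7,8]. In these results $F$ is strongly monotone, or a contraction plays the same role. This excludes linear objectives and rank-deficient least squares.

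Two kinds of results are known without strong monotonicity, for related schemes. Ogura and Yamada [9,10], Cabot [11] and Solodov [12] obtained $\operatorname{dist}(x_n,S)\to0$ in finite dimension, which leaves open whether the iterates converge. Convergence to a single solution has been proved under summability conditions that couple the steps to the geometry of the constraint [11,13–15]. In our setting, with an error bound $\operatorname{dist}(x,K)\le C\|x-Tx\|^\theta$ and $0<\theta\le1$, such a condition takes the form

$$\sum_n\lambda_n^{2/(2-\theta)}<\infty.\tag{2}$$

The exponent $\theta$ is often unknown. Whatever its value, (2) excludes $\lambda_n=n^{-1/2}$ and all slower steps.

This article makes three contributions.

First, Theorem 2 extends the theorem of [6], in Hilbert space, to cocoercive operators that are proper on bounded sets, when $S$ is nonempty and bounded. It is a result of the first kind above and prepares the other two.

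Second, Theorem 3 removes condition (2) altogether. It applies to bounded iterates for finite-dimensional definable problems in which $T$ is a product of proximal mappings and $F$ is a convex gradient. The steps need only be nonincreasing, tend to zero, have divergent sum, and agree in the three inner steps up to a summable error. The theorem covers Yamada's original method and the implementation $T=P_{K_1}P_{K_2}$ proposed in [6].

Third, Theorem 4 treats general semialgebraic $T$ and cocoercive $F$ with $S$ nonempty and bounded. Among nonincreasing, equal inner steps it identifies exactly those that always give convergence. The steps $1/(n+1)$ and $1/\log(n+2)$ do, whereas $(n+1)^{-s}$ does not for any $0<s<1$. To our knowledge, Theorem 3 and parts (b) and (c) of Theorem 4 are new even for the one-step relaxed method.

Comparing a trajectory with a curve of equilibria of finite length is a known technique; see [16,17], and [17] for its connection with tame geometry. Here we use curves of *approximate* equilibria near each cluster point, and we let the given steps determine which of these curves are accurate enough.

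Section 2 contains the lemmas, and Section 3 the convergence theorems. Section 4 applies them to intersections of convex sets. Section 5 gives two examples of divergence, and Section 6 concludes.

## 2 Preliminaries

The operator $F$ is *$b$-cocoercive*, with $b>0$, if
$$\langle Fx-Fy,x-y\rangle\ge b\|Fx-Fy\|^2,\qquad\forall x,y\in H.$$
A mapping is *averaged* if it equals $(1-a)I+aR$ with $R$ nonexpansive and $0<a<1$. A *proximal mapping* is a mapping $I-\nabla e$, where $e$ is convex and $\nabla e$ is $1$-Lipschitz. The projection onto a closed convex set is the case $e=\frac12\operatorname{dist}^2$. The following facts are standard [18].

**Lemma 1**

1. *If $y_k\rightharpoonup y$ and $y_k-Ty_k\to0$, then $y\in K$.*
2. *If $F$ is $b$-cocoercive, then $F$ is $1/b$-Lipschitz, $I-\mu F$ is nonexpansive for $0\le\mu\le2b$, and $S$ is closed and convex. A $1/b$-Lipschitz gradient of a convex function is $b$-cocoercive.*
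3. *A finite product of proximal mappings is averaged. If $T$ is averaged, there is $c_T>0$ such that $\|Tu-p\|^2\le\|u-p\|^2-c_T\|u-Tu\|^2$ for $u\in H$ and $p\in K$.*
4. *If $g$ is convex and $\nabla g$ is $1$-Lipschitz, then*
$$\tfrac12\|\nabla g(w)-\nabla g(u)\|^2\le g(w)-g(u)-\langle\nabla g(u),w-u\rangle\le\tfrac12\|w-u\|^2.$$
5. *If $a_n,b_n,\varepsilon_n\ge0$, $\sum\varepsilon_n<\infty$ and $a_{n+1}\le a_n-b_n+\varepsilon_n$, then $\{a_n\}$ converges and $\sum b_n<\infty$.*

*Definable* means definable in a fixed o-minimal structure on the real field. Examples are the semialgebraic sets, and the larger structure generated by the exponential function and restricted analytic functions. We use the following facts [19,20].

**Lemma 2**

1. *Objects described by first-order formulas in definable objects are definable. A definable family of nonempty sets has a definable selection.*
2. *A definable function $(0,a)\to\mathbb R$ is monotone and has constant sign (possibly zero) on some interval $(0,a')$.*
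3. *If $h$ is semialgebraic and positive on $(0,a)$, then $h(\mu)\ge\mu^q$ for some $q>0$ and all small $\mu$.*
4. *If $\varphi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set and $\psi^{-1}(0)\subset\varphi^{-1}(0)$, then $|\varphi|\le C|\psi|^\theta$ for some $C>0$ and $\theta\in(0,1]$.*

Applying part 2 to each coordinate, we see that a bounded definable curve $v:(0,a)\to\mathbb R^d$ satisfies

$$\sum_n\|v(\mu_{n+1})-v(\mu_n)\|<\infty\tag{3}$$

whenever $\mu_n\in(0,a)$ is nonincreasing and tends to $0$. Here and below, finitely many initial terms of a sequence are discarded when necessary.

The next lemma is our main tool. It plays the role of Opial's lemma when the set containing the limit is not known in advance.

**Lemma 3** *Let $B\subset\mathbb R^d$ be a closed ball, and let $x_n,y_n\in B$ satisfy $x_n-y_n\to0$. Let $\mu_n\in(0,a)$ be nonincreasing with limit $0$. Let $G:(0,a)\times B\to[0,\infty)$ be definable, and continuous in its second variable. Assume the following.*

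*(i) There is a summable sequence $\varepsilon_n\ge0$ such that, for all large $n$ and all $v\in B$,*
$$\|x_{n+1}-v\|^2\le\|x_n-v\|^2+G(\mu_n,v)+\varepsilon_n.$$

*(ii) For every definable $h:(0,a)\to[0,\infty)$ with $\sum h(\mu_n)=\infty$, we have $G(\mu_n,y_n)<h(\mu_n)$ for infinitely many $n$.*

*Then $\{x_n\}$ converges.*

*Proof.* For $p\in B$ and $r>0$, consider the definable function
$$h_{p,r}(\mu)=\min\{G(\mu,v):v\in B,\ \|v-p\|\le r\}.$$
Call $p$ *good* if $\sum_n h_{p,r}(\mu_n)<\infty$ for every $r>0$.

Suppose that $p$ is good, and fix $r>0$. Select a definable minimizer $v(\mu)$ in the formula for $h_{p,r}(\mu)$, and put $v_n=v(\mu_n)$. By (i) and boundedness,
$$\|x_{n+1}-v_{n+1}\|^2\le\|x_n-v_n\|^2+h_{p,r}(\mu_n)+\varepsilon_n+C\|v_{n+1}-v_n\|.$$
The last three terms are summable by (3), so $\|x_n-v_n\|$ converges. Since $\|v_n-p\|\le r$, the upper and lower limits of $\|x_n-p\|$ differ by at most $2r$. As $r$ is arbitrary, $\|x_n-p\|$ converges.

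It remains to find a good cluster point $p$, since the limit of $\|x_n-p\|$ is then $0$. Suppose that there is none. Each cluster point $p$ then has a radius $r_p$ with $\sum_n h_{p,r_p}(\mu_n)=\infty$. The set of cluster points is compact, so finitely many of the open balls with center $p$ and radius $r_p$ cover it. Their union contains $y_n$ for all large $n$.

By Lemma 2(2), applied to differences, one of the corresponding finitely many functions $h_{p,r_p}$ is the smallest near $0$. Call it $h$. Then $G(\mu_n,y_n)\ge h(\mu_n)$ for all large $n$, while $\sum h(\mu_n)=\infty$. This contradicts (ii). ∎

The following inequality will supply hypothesis (i). It is a form of the angle-boundedness studied by Baillon and Haddad [21], and its first step is familiar from the analysis of incremental methods [22].

**Lemma 4** *Let $V=P_m\cdots P_1$ be a product of proximal mappings, and let $Vz=z$. Then, for all $x,v\in H$,*
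$$\|Vx-v\|^2\le\|x-v\|^2+(m^2-m+2)\big(\|v-z\|^2-\|Vv-z\|^2\big).$$

*Proof.* Write $P_i=I-\nabla e_i$, $z_0=z$ and $z_i=P_iz_{i-1}$, so that $z_m=z$. Put
$$g_i(u)=e_i(z_{i-1}+u)-e_i(z_{i-1})-\langle\nabla e_i(z_{i-1}),u\rangle,\qquad Q_i=I-\nabla g_i.$$
Then $Q_iu=P_i(z_{i-1}+u)-z_i$, and hence $V(z+u)-z=Q_m\cdots Q_1u$. Since $g_i(0)=0$ and $\nabla g_i(0)=0$, Lemma 1(4) gives
$$\|\nabla g_i(u)\|^2\le2g_i(u),\qquad\langle\nabla g_i(u),u\rangle\ge g_i(u)+\tfrac12\|\nabla g_i(u)\|^2.$$
Expanding the squares and using convexity, we obtain

$$\|Q_iu-w\|^2\le\|u-w\|^2+2g_i(w),\qquad\|Q_iu\|^2\le\|u\|^2-2g_i(u).\tag{4}$$

Take $w=v-z$. The first inequality in (4), applied $m$ times, gives
$$\|Vx-v\|^2\le\|x-v\|^2+2\sum_i g_i(w).$$
Let $w_0=w$, $w_i=Q_iw_{i-1}$ and $D=\|w\|^2-\|w_m\|^2$. The second inequality in (4) gives
$$D\ge2\sum_i g_i(w_{i-1})\ge\sum_i\|w_i-w_{i-1}\|^2.$$
By the upper bound in Lemma 1(4) and the Cauchy–Schwarz inequality,
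$$g_i(w)\le2g_i(w_{i-1})+\|w-w_{i-1}\|^2\le2g_i(w_{i-1})+(i-1)D.$$
Therefore $2\sum_i g_i(w)\le(2+m(m-1))D$, as required. ∎

We now fix the basic assumptions. **From here on, $T$ is nonexpansive, $K\ne\emptyset$, and $F$ is $b$-cocoercive.** We write $A=I-T$.

We call $F$ *proper on bounded sets* if every bounded sequence $\{y_k\}$ for which $\{Fy_k\}$ converges has a convergent subsequence. This is automatic in finite dimension. An $\eta$-strongly monotone, $\kappa$-Lipschitz operator is proper on bounded sets and is cocoercive with $b=\eta/\kappa^2$; in that case $S$ is a singleton.

**Lemma 5** *Let $S$ be nonempty and bounded, and let $F$ be proper on bounded sets. For every $\delta>0$ there is $\varepsilon>0$ such that each $y$ with $\operatorname{dist}(y,S)=\delta$ satisfies*
$$\|Ay\|\ge\varepsilon\qquad\text{or}\qquad\langle Fy,y-P_Sy\rangle\ge\varepsilon.$$

*Proof.* For $p,p'\in S$, adding the two inequalities (1) gives $\langle Fp-Fp',p-p'\rangle\le0$. Thus $F$ has a constant value $g$ on $S$, and by (1) the function $\langle g,\cdot\rangle$ is constant on $S$. Fix $p\in S$.

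If the claim fails, there are $y_k$ with $\operatorname{dist}(y_k,S)=\delta$, $Ay_k\to0$ and $\limsup\langle Fy_k,y_k-P_Sy_k\rangle\le0$. Passing to a subsequence, $y_k\rightharpoonup y\in K$. Cocoercivity gives
$$\langle Fy_k,y_k-P_Sy_k\rangle\ge b\|Fy_k-g\|^2+\langle g,y_k-p\rangle.$$
The last term tends to $\langle g,y-p\rangle\ge0$. Hence $Fy_k\to g$ and $\langle g,y-p\rangle=0$. By properness a subsequence converges strongly to $y$, so $Fy=g$. Then $\langle Fy,x-y\rangle=\langle g,x-p\rangle\ge0$ for all $x\in K$. Thus $y\in S$, which contradicts $\operatorname{dist}(y_k,S)=\delta$. ∎

## 3 Convergence theorems

We begin by recalling the method and the result to be improved.

**Algorithm** [5,6]. Fix $t,\rho,\gamma\in(0,2b)$ and sequences $\alpha_n\in[0,1)$, $\beta_n,\gamma_n\in[0,1]$ and $\lambda_n,\lambda_n',\lambda_n''\in(0,1)$. Put
$$\mu_n=t\lambda_{n+1},\qquad\mu_n'=\rho\lambda'_{n+1},\qquad\mu_n''=\gamma\lambda''_{n+1},\qquad U_\mu=(I-\mu F)T.$$
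From any $x_0\in H$, compute

- Step 1: $\bar x_n=\gamma_nx_n+(1-\gamma_n)U_{\mu_n''}x_n$,
- Step 2: $\tilde x_n=\beta_nx_n+(1-\beta_n)U_{\mu_n'}\bar x_n$,
- Step 3: $x_{n+1}=\alpha_n\bar x_n+(1-\alpha_n)U_{\mu_n}\tilde x_n$.

We write $x_{n+1}=M_nx_n$. Each $M_n$ is nonexpansive. Yamada's method is the case $\alpha_n=0$, $\beta_n=\gamma_n=1$.

**Condition A**

1. $\limsup\alpha_n<1$, $\beta_n\to1$ and $\gamma_n\to1$; moreover, $\liminf\alpha_n>0$ unless $T$ is averaged.
2. $\lambda_n\to0$ and $\sum\lambda_n=\infty$.
3. $\lambda_n\ge\max\{\lambda_n',\lambda_n''\}$ for all $n$.

With $\liminf\alpha_n>0$, this is Condition 3.2 of [6]. In the next statement, the assumptions on $F$ are read on all of $H$, since the proof in [6] uses them outside $K$.

**Theorem 1** [6] *Let $F$ be $\kappa$-Lipschitz and $\eta$-strongly monotone, let $b=\eta/\kappa^2$, and let Condition A hold with $\liminf\alpha_n>0$. Then $\{x_n\}$ converges strongly to the unique solution of (1).*

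Our first theorem contains Theorem 1.

**Theorem 2** *Let $F$ be cocoercive and proper on bounded sets, and let $S$ be nonempty and bounded. Under Condition A, the sequence $\{x_n\}$ is bounded and $\operatorname{dist}(x_n,S)\to0$. In particular, it converges strongly if $S$ is a singleton.*

*Proof.* The argument has three steps. The first uses only Condition A and the basic assumptions.

**Step 1.** *For every bounded set $B$ there are $c,C>0$ such that, for all large $n$, all $y\in B$ and all $p\in K\cap B$,*

$$\|M_ny-p\|^2\le\|y-p\|^2-2s_n\langle Fy,y-p\rangle-c\|Ay\|^2+C\mu_n^2,\tag{5}$$

*where*
$$s_n=(1-\alpha_n)\big[\mu_n+(1-\beta_n)\mu_n'\big]+\big[\alpha_n+(1-\alpha_n)(1-\beta_n)\big](1-\gamma_n)\mu_n''.$$

By Condition A, $s_n$ lies between two positive multiples of $\mu_n$.

Let $\bar y,\tilde y$ be the intermediate points of $M_n$ at $y$, and put $r=\|Ay\|$. All points involved lie in a bounded set, and the estimates below are uniform in $y$ and $p$. Since $\beta_n,\gamma_n\to1$,
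$$\|\bar y-y\|+\|\tilde y-y\|=o(1)(r+\mu_n).$$
For $u\in\{y,\bar y,\tilde y\}$ we therefore have $\|Tu-y\|=O(r+\mu_n)$. Take $c_T$ from Lemma 1(3) if $T$ is averaged, and $c_T=0$ otherwise. For $\nu\in\{\mu_n,\mu_n',\mu_n''\}$,
$$\begin{aligned}\|U_\nu u-p\|^2&=\|Tu-p\|^2-2\nu\langle FTu,Tu-p\rangle+\nu^2\|FTu\|^2\\&\le\|u-p\|^2-c_T\|Au\|^2-2\nu\langle Fy,y-p\rangle+O(\mu_nr+\mu_n^2).\end{aligned}$$
Use convexity of the squared norm in the first two steps of the algorithm. In the third, use the identity
$$\|\alpha u+(1-\alpha)v\|^2=\alpha\|u\|^2+(1-\alpha)\|v\|^2-\alpha(1-\alpha)\|u-v\|^2.$$
This gives
$$\begin{aligned}\|M_ny-p\|^2\le{}&\|y-p\|^2-2s_n\langle Fy,y-p\rangle+O(\mu_nr+\mu_n^2)\\&-(1-\alpha_n)\big(\alpha_n\|\bar y-U_{\mu_n}\tilde y\|^2+c_T\|A\tilde y\|^2\big).\end{aligned}$$
For large $n$, both norms in the last line are at least $r/2-O(\mu_n)$, and $\liminf(1-\alpha_n)(\alpha_n+c_T)>0$. Absorbing $O(\mu_nr)$ by Young's inequality proves (5).

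**Step 2.** *For every $\delta>0$ there is $c_\delta>0$ such that, for all large $n$,*

$$\operatorname{dist}(x,S)\ge\delta\quad\Longrightarrow\quad\operatorname{dist}(M_nx,S)\le\operatorname{dist}(x,S)-c_\delta s_n.\tag{6}$$

Let $p=P_Sx$, and let $y$ be the point of the segment $[p,x]$ with $\|y-p\|=\delta$. Then $P_Sy=p$, and $y$ lies in a bounded set independent of $x$. In either case of Lemma 5, inequality (5) gives $\|M_ny-p\|^2\le\delta^2-\varepsilon s_n$ for all large $n$. Hence
$$\|M_nx-p\|\le\|x-y\|+\|M_ny-p\|\le\|x-p\|-\frac{\varepsilon s_n}{2\delta}.$$

**Step 3.** *Conclusion.* We have $\|M_np-p\|=O(\mu_n)$ uniformly for $p\in S$. So, for large $n$, $\operatorname{dist}(x_n,S)<\delta$ implies $\operatorname{dist}(x_{n+1},S)\le2\delta$. By (6) and $\sum s_n=\infty$, the distance falls below $\delta$ at arbitrarily late times. From such a time on it stays at most $2\delta$. Since $\delta$ is arbitrary, the proof is complete. ∎

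When $S$ is not a singleton, the iterates may keep moving along $S$, as Section 5 shows. The next two theorems give conditions that prevent this.

**Condition B**

1. $\{\lambda_n\}$ is nonincreasing.
2. $\sum_n\big[(1-\beta_n)|\mu_n'-\mu_n|+(1-\gamma_n)|\mu_n''-\mu_n|\big]<\infty$.

Part 2 holds if $\beta_n=\gamma_n=1$. It also holds if the inner steps are equal, that is, $\mu_n'=\mu_n''=\mu_n$, as in all the experiments of [6]. The parameters $\alpha_n,\beta_n,\gamma_n$ are allowed to oscillate.

**Theorem 3** *Let $H=\mathbb R^d$. Let $T$ be a finite product of proximal mappings, and let $F=\nabla f$ be the $1/b$-Lipschitz gradient of a convex function. Assume that $T$ and $F$ are definable and that Conditions A and B hold. If $\{x_n\}$ is bounded, then it converges to a solution of (1). In particular, this holds for every $x_0$ when $S$ is nonempty and bounded.*

*Proof.* The last sentence follows from the rest and Theorem 2. Steps 1 and 2 below do not use the special form of $T$ and $F$.

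**Step 1.** *Reduction to a single family of mappings.*

Choose a closed ball $B$ containing all $x_n,\bar x_n,\tilde x_n$ and their images under $U_\mu$ for $0\le\mu\le2b$. For $0<\mu<b$, put $V_\mu=P_BU_\mu$. This nonexpansive mapping has a fixed point in $B$ by Brouwer's theorem. Select one, $z(\mu)$, definably. Write $V_n=V_{\mu_n}$ and $z_n=z(\mu_n)$, and define points of $B$ by
$$u_n=\gamma_nx_n+(1-\gamma_n)V_nx_n,\quad y_n=\beta_nx_n+(1-\beta_n)V_nu_n,\quad x_n^+=\alpha_nu_n+(1-\alpha_n)V_ny_n.$$
The mappings $V_n$ and $U_{\mu_n}$ agree at $x_n,\bar x_n,\tilde x_n$. Consequently,
$$\begin{aligned}\|\bar x_n-u_n\|&\le C(1-\gamma_n)|\mu_n''-\mu_n|,\\\|\tilde x_n-y_n\|&\le C(1-\beta_n)|\mu_n'-\mu_n|+\|\bar x_n-u_n\|,\\\|x_{n+1}-x_n^+\|&\le\|\bar x_n-u_n\|+\|\tilde x_n-y_n\|.\end{aligned}$$
Condition B now yields

$$\sum_n\|x_{n+1}-x_n^+\|<\infty.\tag{7}$$

Also $y_n-x_n\to0$, because $\beta_n\to1$.

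**Step 2.** *A summability estimate.*

Define
$$D(\mu,v)=\|v-z(\mu)\|^2-\|V_\mu v-z(\mu)\|^2\ge0.$$
This function is definable, and continuous in $v$. Both $\|u_n-z_n\|$ and $\|y_n-z_n\|$ are at most $\|x_n-z_n\|$. Hence
$$\|x_n^+-z_n\|^2\le\|x_n-z_n\|^2-(1-\alpha_n)\big[D(\mu_n,y_n)+\alpha_n\|u_n-V_ny_n\|^2\big].$$
By (3) and (7), replacing the left side by $\|x_{n+1}-z_{n+1}\|^2$ introduces a summable error. Lemma 1(5) and $\limsup\alpha_n<1$ give

$$\sum_n\big[D(\mu_n,y_n)+\alpha_n\|u_n-V_ny_n\|^2\big]<\infty.\tag{8}$$

**Step 3.** *The sequence converges.*

For $0<\mu<b$, both $I-\mu\nabla f$ and $P_B$ are proximal mappings. Thus $V_\mu$ is a product of a fixed number of proximal mappings. By Lemma 4, there is $L>0$, independent of $\mu$, such that
$$\|V_\mu x-v\|^2\le\|x-v\|^2+LD(\mu,v),\qquad\forall x,v.$$
Applying this three times, together with convexity of the squared norm, gives
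$$\|x_n^+-v\|^2\le\|x_n-v\|^2+3LD(\mu_n,v).$$
In view of (7), hypothesis (i) of Lemma 3 holds with $G=3LD$. By (8), $\sum G(\mu_n,y_n)<\infty$, which implies hypothesis (ii). Therefore $x_n$ converges to some point $x_\infty$.

**Step 4.** *The limit solves (1).*

Fix $p\in K$. Inequality (5) with $y=x_n$ shows that $Ax_n\to0$, so $x_\infty\in K$. If $\langle Fx_\infty,x_\infty-p\rangle>0$, then (5) gives
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-c's_n$$
for some $c'>0$ and all large $n$. This is impossible because $\sum s_n=\infty$. Hence $x_\infty\in S$. ∎

For a general nonexpansive mapping the choice of steps matters. Put
$$q^*=\inf\Big\{q>0:\sum_n\lambda_n^q<\infty\Big\}\in[1,\infty],$$
with $\inf\emptyset=\infty$. By a *semialgebraic problem* we mean one that satisfies the basic assumptions, with $H=\mathbb R^d$, with $T$ and $F$ semialgebraic, and with $S$ nonempty and bounded.

**Theorem 4** *Let Condition A hold with $\liminf\alpha_n>0$.*

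*(a) If $q^*=1$, then $\{x_n\}$ converges to a solution for every semialgebraic problem and every $x_0$.*

*(b) The same is true if $q^*=\infty$ and Condition B holds.*

*(c) If $1<q^*<\infty$, the sequence $\{\lambda_n\}$ is nonincreasing and the inner steps are equal, then there are a semialgebraic problem in $\mathbb R^3$ with constant $F$ and a point $x_0$ for which the cluster points of $\{x_n\}$ form a circle.*

*Thus, for nonincreasing and equal inner steps, the method converges on all semialgebraic problems if and only if $q^*\in\{1,\infty\}$.*

*Proof.* In (a) and (b), Theorem 2 shows that $\{x_n\}$ is bounded and that its cluster points belong to $S$.

(a) This is the summability argument of [11,13], combined with the Łojasiewicz inequality. By Lemma 2(4), $\operatorname{dist}(x_n,K)\le C\|Ax_n\|^\theta$ for some $\theta\in(0,1]$. Let $p\in S$ be a cluster point. Monotonicity and (1) give
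$$\langle Fx_n,x_n-p\rangle\ge\langle Fp,x_n-P_Kx_n\rangle\ge-C\|Ax_n\|^\theta.$$
Substituting in (5) and using Young's inequality, we obtain
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+C\mu_n^{2/(2-\theta)}.$$
The last term is summable because $q^*=1$. So $\|x_n-p\|$ converges, and its limit is $0$.

(b) Use Steps 1 and 2 of the preceding proof, in the semialgebraic structure. Put $r_n=\|x_n-V_nx_n\|$. Then
$$\|u_n-x_n\|=(1-\gamma_n)r_n,\qquad\|y_n-x_n\|\le2(1-\beta_n)r_n.$$
It follows that $\|u_n-V_ny_n\|\ge r_n/2$ for large $n$. Thus (8) and $\liminf\alpha_n>0$ imply $\sum r_n^2<\infty$.

For $v\in B$, nonexpansiveness gives
$$\|x_n^+-v\|\le\|x_n-v\|+3\|v-V_nv\|.$$
Squaring and using (7), we obtain hypothesis (i) of Lemma 3 with $G(\mu,v)=C\|v-V_\mu v\|$ for a suitable $C$.

We check hypothesis (ii) with $x_n$ in the role of $y_n$. Let $h\ge0$ be semialgebraic with $\sum h(\mu_n)=\infty$. By Lemma 2(2) and (3), $h(\mu)\ge\mu^q$ near $0$ for some $q>0$. Since $q^*=\infty$, we get $\sum h(\mu_n)^2=\infty$. On the other hand, $\sum G(\mu_n,x_n)^2<\infty$. Hence $G(\mu_n,x_n)<h(\mu_n)$ infinitely often, and Lemma 3 gives convergence.

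(c) This is proved in Example 1 of Section 5. ∎

## 4 Implementation for an intersection of convex sets

Let $K_1,\dots,K_m\subset\mathbb R^d$ be closed convex sets with nonempty intersection $K$. Following the choice made in [6] for two sets, take
$$T=P_{K_1}\cdots P_{K_m}.$$
Then $T$ is averaged and $\operatorname{Fix}(T)=K$ [18]. Projections onto definable sets and gradients of definable functions are definable, so Theorem 3 gives the following.

**Corollary 1** *Let the sets $K_i$ be definable. Let $f$ be a definable convex function with $1/b$-Lipschitz gradient whose set of minimizers on $K$ is nonempty and bounded. Under Conditions A and B, the MRHSD iterates for $F=\nabla f$ converge to a minimizer of $f$ on $K$ from every starting point.*

The matrix problem in [6] minimizes $\frac12\|X-C\|_F^2$ over the positive semidefinite matrices in a box $H_L\le X\le H_U$. Both constraint sets are semialgebraic, and their intersection is bounded. Whenever this intersection is nonempty, Corollary 1 allows the objective to be replaced by
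$$\langle C,X\rangle\qquad\text{or}\qquad\tfrac12\|W\circ(X-C)\|_F^2,$$
where $\circ$ is the entrywise product and $W$ may have zero entries. The first is a linear semidefinite program, and the second is a calibration problem with missing data.

No Slater condition, uniqueness of the solution, or knowledge of an error-bound exponent is needed. For instance, one may take equal inner steps with $\lambda_n=(n+1)^{-s}$ for any $0<s\le1$.

## 5 Examples

The first example proves Theorem 4(c). It also shows that Theorem 3 is false for general semialgebraic nonexpansive mappings, even with a linear objective.

**Example 1.** Assume the hypotheses of Theorem 4(c). Since $q^*>1$, there are rational numbers
$$1<q_1<q^*<q_2<2q_1-1.$$
Choose an integer $m\ge2$ such that $k=mq_1$ and $l=mq_2$ are integers and $l<2k-m-1$. Put
$$\omega(\xi)=1-\xi^l+i\xi^k.$$
Since $k<l<2k-m-1$, there is $\xi_*\in(0,1)$ such that, for $0<\xi\le\xi_*$,

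$$|\omega(\xi)|^2\le1-\xi^l,\qquad(1+\xi^{-l})|\omega'(\xi)|^2\le m\xi^{m-1}\le1,\qquad|\omega(\xi)-1|\le\tfrac16.\tag{9}$$

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and define
$$Z=\{(w,\xi):|w|\le1,\ 0\le\xi\le\xi_*\},\qquad T_0(w,\xi)=(\omega(\xi)w,\ \xi-\xi^m).$$
Then $T_0(Z)\subset Z$. At an interior point of $Z$, the derivative of $T_0$ maps $(\dot w,\dot\xi)$ to a vector whose squared norm is at most
$$(1+\xi^l)|\omega|^2|\dot w|^2+\big[(1+\xi^{-l})|\omega'|^2+(1-m\xi^{m-1})^2\big]\dot\xi^2.$$
By (9), this is at most $|\dot w|^2+\dot\xi^2$. Since $Z$ is convex, $T=T_0P_Z$ is nonexpansive. It is semialgebraic, and its fixed point set $K$ is the disc $\{(w,0):|w|\le1\}$.

Take $F\equiv(0,-c)$ with $c=\xi_*^m/\mu_0$. This operator is $b$-cocoercive for every $b$, and $S=K$. Put $\nu_n=(c\mu_n)^{1/m}$. Then $\{\nu_n\}$ is nonincreasing, $\nu_0=\xi_*$, and
$$\sum\nu_n^k=\infty,\qquad\sum\nu_n^l<\infty.$$
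Start from $x_0=(1,\xi_*)$, and write $x_n=(w_n,\xi_n)$. On $Z$ we have
$$U_{\mu_n}(w,\xi)=(\omega(\xi)w,\varphi_n(\xi)),\qquad\varphi_n(\xi)=\xi-\xi^m+\nu_n^m.$$
The function $\varphi_n$ is nondecreasing on $[0,\xi_*]$, fixes $\nu_n$, and satisfies $\varphi_n(\xi)\le\xi$ for $\xi\ge\nu_n$. By induction, all points of the algorithm lie in $Z$, the last coordinates $\bar\xi_n,\tilde\xi_n$ of $\bar x_n,\tilde x_n$ lie in $[\nu_n,\xi_n]$, and
$$\nu_n\le\xi_{n+1}\le\xi_n-(1-\alpha_n)(\xi_n^m-\nu_n^m).$$
Thus $\{\xi_n\}$ is nonincreasing and $\xi_n^m\le\nu_n^m+C(\xi_n-\xi_{n+1})$. Raising this to the power $q_2>1$ and summing gives $\sum\xi_n^l<\infty$.

The first coordinate satisfies $w_{n+1}=\sigma_nw_n$, where
$$\sigma_n=\alpha_n\bar\sigma_n+(1-\alpha_n)\omega(\tilde\xi_n)\big[\beta_n+(1-\beta_n)\omega(\bar\xi_n)\bar\sigma_n\big],\qquad\bar\sigma_n=\gamma_n+(1-\gamma_n)\omega(\xi_n).$$
By (9), $|\sigma_n-1|\le\frac12$. Expanding and using $2k>l$, we obtain
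$$\log\sigma_n=i\vartheta_n+O(\xi_n^l),\qquad(1-\alpha_n)\nu_n^k\le\vartheta_n\le3\xi_n^k,$$
with $\vartheta_n$ real. The errors are summable, while $\vartheta_n\to0$ and $\sum\vartheta_n=\infty$. Hence $|w_n|$ tends to a positive limit, and the argument of $w_n$ tends to infinity with increments tending to zero. Since $\xi_n\to0$, the cluster points of $\{x_n\}$ form a circle in $K$.

The second example shows that no choice of parameters can replace definability in Theorem 3.

**Example 2.** Fix any parameters satisfying Condition A. Let $H=\mathbb R^2$, $F\equiv(0,1)$ and $x_0=0$. For $j\ge0$, put
$$K_j=\{(u,\xi):|u|\le1,\ -4^{-j}(2+(-1)^ju)\le\xi\le1\}.$$
These compact convex sets decrease to $[-1,1]\times[0,1]$. The unique minimizer of $\xi$ on $K_j$ has first coordinate $(-1)^j$.

For numbers $0<\delta_i\le2^{-i-1}$, define
$$T_j=I-\sum_{i\le j}\delta_i(I-P_{K_i}),\qquad T=I-\sum_{i\ge0}\delta_i(I-P_{K_i}).$$
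These are proximal mappings, with $\operatorname{Fix}(T_j)=K_j$ and $\operatorname{Fix}(T)=[-1,1]\times[0,1]$. Since $0\in K_i$ for all $i$,

$$\|Tx-T_jx\|\le\|x\|\sum_{i>j}\delta_i.\tag{10}$$

We choose the $\delta_i$ inductively. Once $\delta_0,\dots,\delta_j$ are fixed, Theorem 2 shows that the iterates for $T_j$ converge to the minimizer on $K_j$. So there is $n_j\ge j$ at which their first coordinate satisfies $(-1)^ju_{n_j}>\frac12$. This strict inequality involves only finitely many iterations. By (10), there is $\varepsilon_j>0$ such that it also holds for $T$ whenever $\sum_{i>j}\delta_i\le\varepsilon_j$. Now take
$$\delta_{j+1}=2^{-j-2}\min\{1,\varepsilon_0,\dots,\varepsilon_j\}.$$

The resulting iterates for $T$ satisfy $(-1)^ju_{n_j}>\frac12$ for every $j$, so they diverge. Here $T$ is a single proximal mapping, the objective is linear, and $S=[-1,1]\times\{0\}$ is bounded.

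## 6 Conclusions and discussions

Under the parameter conditions of [6], the MRHSD iterates approach a nonempty bounded solution set whenever $F$ is cocoercive and proper on bounded sets. For finite-dimensional definable problems built from proximal mappings and a convex gradient, bounded iterates converge to a single solution under Conditions A and B, however slowly the steps decrease. For general semialgebraic problems with nonincreasing, equal inner steps, convergence is guaranteed exactly when $q^*=1$ or $q^*=\infty$.

When the solution is not unique, our results on convergence to a single point are finite dimensional and give no rate. Examples 1 and 2 show that neither the structure of $T$ nor definability can simply be omitted from Theorem 3. We have not determined whether Condition B can be omitted.
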